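\documentclass[sigconf,nonacm]{acmart}
\setcopyright{none}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}
\begin{document}

\title{Connection Incentives with Maximum Savings in Cost Sharing with Public Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $n$ nodes of a weighted undirected graph seek a connection to a source. Each node has a public budget and can withhold its adjacent edges. The mechanism of Zhang, Zhao, Zhang and Gu for this problem is truthful, budget feasible, budget balanced and cost monotonic. However, its shares can be negative, and it can lose all the attainable savings (the budgets of the connected nodes minus the cost). We give a mechanism that keeps these four properties on every graph, has non-negative shares, and always maximizes the savings. It solves $n+1$ instances of an NP-hard problem.

We also give a polynomial-time mechanism that has the four properties and non-negative shares, and is group truthful. It connects every node that the earlier mechanism connects. Its selection is the largest possible among budget feasible, budget balanced mechanisms that select monotonically and never charge a node more than its direct edge to the source. The two guarantees cannot be merged: for $n\ge4$, no group truthful, budget feasible, budget balanced mechanism with non-negative shares secures more than a $1/(n-2)$ fraction of the maximum savings in the worst case.
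\end{abstract}

\maketitle

\section{Introduction}
When several agents are linked to a common supplier, such as a power plant or a reservoir, the cost of the network must be divided among them~\cite{bird,survey}. Two difficulties arise in practice. An agent can pay only a limited amount, and it can refuse to let the network use the links at its location if this lowers its bill.

Zhang, Zhao, Zhang and Gu~\cite{zhang22,zhang23} introduced a model with both features. Their saving-based cost sharing mechanism (SCSM) satisfies truthfulness, budget feasibility, budget balance and cost monotonicity. It grows a set from the source, admitting a node whenever its budget covers an edge to the current set. The value of a coalition is the savings (budgets minus connection cost) of the set grown inside that coalition. A selected node pays its budget minus its Shapley value.

This leaves three gaps. Consider the path $s,1,2$, where $s$ is the source and both edges cost $1$. First, with budgets $1$ and $11$, the SCSM charges $-4$ and $6$. So positiveness, which is achieved in~\cite{zhang23} for unlimited budgets, is lost. Second, with budgets $1/2$ and $11$, it connects nobody, although savings of $19/2$ are available. Third, its formula ranges over exponentially many coalitions.

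\emph{Our contribution:} We work in the same model, with $n$ nodes, public budgets and deterministic mechanisms.
\begin{enumerate}
\item Our main result is that the four properties of the SCSM are compatible with positiveness and with \emph{exactly maximum savings}, on every graph and for all budgets (Theorems~\ref{thm:pom1} and~\ref{thm:pom2}). In addition, no node pays more than its direct edge to the source, which we call the stand-alone bound. The mechanism solves $n+1$ prize-collecting Steiner tree problems, and maximizing the savings is itself NP-hard.

\item A second mechanism uses $O(n^3)$ arithmetic operations. It satisfies the four properties, positiveness, the stand-alone bound and group truthfulness (Theorems~\ref{thm:cfm1} and~\ref{thm:cfm2}). On every input it selects a superset of the nodes of the SCSM and has at least the same savings (Theorem~\ref{thm:chain}). No budget feasible, budget balanced mechanism with the stand-alone bound and a monotone selection ever selects a further node (Theorem~\ref{thm:max}).

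\item For metric costs, the social cost of the second mechanism (connection cost plus unserved budgets) is within a factor $2\ln(n+1)$ of the optimum. This order is optimal in the class just described, whereas the SCSM can lose a factor $n/2$ (Theorem~\ref{thm:metric}).

\item For $n\ge4$, group truthfulness, budget feasibility, budget balance and positiveness limit a mechanism to a $1/(n-2)$ fraction of the maximum savings in the worst case (Theorem~\ref{thm:group}). Hence no single mechanism has the properties of both of ours.
\end{enumerate}

\section{Related Work}
Berganti\~nos and Vidal-Puga~\cite{survey} survey cost sharing on spanning trees. We discuss the work closest to ours and the ideas that we borrow.

One line of work lets agents cut edges. Besides~\cite{zhang22,zhang23}, Zhang \textit{et al.}~\cite{private} studied the variant in which the amount an agent is willing to pay is private. They proved that truthfulness, feasibility, budget balance and efficiency are then incompatible. Our main result shows that the conflict disappears when only the edges are private. We rank agents by the optimal welfare in their absence. This is the quantity in Clarke's pivot rule~\cite{clarke}, but we use it to fix an order of payment rather than a price.

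A second line has budgets or revenues but no reports of edges. Berganti\~nos and Lorenzo~\cite{lorenzo} analyzed the equilibria of a connection game with budgets. Berganti\~nos and Vidal-Puga~\cite{realizing} obtained efficient outcomes in equilibrium of a network formation game, also under budget restrictions. Est\'evez-Fern\'andez and Reijnierse~\cite{revenues} studied the core of spanning tree games with revenues.

Our second mechanism builds on several known tools. When no budget binds, it is the folk solution~\cite{feltkamp,fair}, whose monotonicity in costs and in the population is well known. The conditional cost in Section~\ref{sec:cfm} comes from the optimistic game~\cite{optimistic}. Charging the members of growing components appears in Jain and Vazirani~\cite{jv}. Stopping the charges when a penalty is used up appears in Goemans and Williamson~\cite{gw} and, for cost shares, in Gupta \textit{et al.}~\cite{gupta}. Repeatedly deleting agents who cannot pay follows Moulin and Shenker~\cite{ms}. Our metric bound uses the analysis of the greedy Steiner tree~\cite{iw}.

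To our knowledge, no earlier mechanism for limited budgets and edge cutting combines the four properties of the SCSM with maximum savings.

\section{The Model}
Let $V=\{1,\dots,n\}$ be the nodes and let $s\notin V$ be the source. Node $i$ has a public, finite budget $B_i>0$. The edges of an undirected graph on $V\cup\{s\}$ have non-negative costs. Every node of $V$ reports a subset of its adjacent edges, and the source offers all of its edges. An edge is usable when both ends offer it.

We encode the usable graph by a \emph{profile} $c$. It gives every pair $(i,j)$ in $V\cup\{s\}$ a cost $c_{(i,j)}\in[0,\infty]$, where $\infty$ marks a missing or withheld edge. Thus cutting an edge raises its cost to $\infty$. Profiles are compared coordinatewise. For a vector $y$ and a set $S$ of indices, we write $y(S)=\sum_{i\in S}y_i$.

\begin{definition}
For given budgets, a \textbf{mechanism} $(g,f,x)$ assigns to each profile $c$ a set $g(c)\subseteq V$ of selected nodes, a set $f(c)$ of finite-cost edges forming a connected graph on $g(c)\cup\{s\}$, and shares $x_i(c)\in\mathbb R$ that are zero outside $g(c)$. The \textbf{savings of node $i$} are $u_i(c)=B_i-x_i(c)$ if $i\in g(c)$, and $u_i(c)=0$ otherwise.
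\end{definition}

We begin with the five properties considered in~\cite{zhang23}. Two of them say that a node never profits when its own edges get worse.

\begin{definition}
A mechanism satisfies \textbf{truthfulness} if $u_i(c')\le u_i(c)$ whenever $c'$ arises from $c$ by cutting edges adjacent to $i$. It satisfies \textbf{cost monotonicity (CM)} if the same holds whenever $c'$ arises by raising the cost of an edge adjacent to $i$.
\end{definition}

In~\cite{zhang23} these inequalities are required only when $i$ is selected at both profiles, where they read $x_i(c)\le x_i(c')$. Our versions therefore imply theirs. The other three properties concern a single profile.

\begin{definition}
A mechanism satisfies \textbf{budget feasibility (BF)} if $x_i(c)\le B_i$, \textbf{positiveness} if $x_i(c)\ge0$, and \textbf{budget balance (BB)} if $\sum_{j\in V}x_j(c)=\sum_{e\in f(c)}c_e$, in each case for all $c$ and $i$.
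\end{definition}

Let $C_c(S)$ be the cost of a minimum spanning tree of the graph induced by $S\cup\{s\}$, or $\infty$ if this graph is disconnected. Put
\[
w_c(S)=B(S)-C_c(S),\qquad W(c)=\max_{S\subseteq V}w_c(S).
\]
Since $w_c(\emptyset)=0$, we have $W(c)\ge0$. We omit $c$ when it is clear.

The \emph{total savings} of a mechanism are $B(g(c))-\sum_{e\in f(c)}c_e$. They are at most $w_c(g(c))$, and under BB they equal $\sum_iu_i(c)$. The \emph{social cost} is $\sum_{e\in f(c)}c_e+B(V\setminus g(c))$, which is $B(V)$ minus the total savings.

A mechanism that never selects anybody has all five properties, so the quality of the selection matters.

\begin{definition}
A mechanism satisfies \textbf{efficiency} if its total savings equal $W(c)$ for all $c$. It satisfies the \textbf{stand-alone bound} if $x_i(c)\le c_{(s,i)}$ for all $c$ and $i$.
\end{definition}

The remaining properties concern changes to the edges of several nodes.

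\begin{definition}
A mechanism has a \textbf{monotone selection} if $c\le c'$ implies $g(c')\subseteq g(c)$. It satisfies \textbf{solidarity} if $c\le c'$ implies $u_i(c')\le u_i(c)$ for all $i$. It satisfies \textbf{group truthfulness} if no set $Q\subseteq V$ can, at any profile, cut edges adjacent to its members so that no member's savings fall and some member's savings rise.
\end{definition}

Solidarity implies truthfulness, CM and group truthfulness.

\section{Cost Sharing with Maximum Savings}
\label{sec:pom}
This section presents an efficient mechanism with all five properties. The difficulty is that one cut can replace the optimal set by a very different one, so shares computed from the selected tree are hard to control.

The idea is to rank each node by the best outcome available without it. A node cannot change its own score, and by cutting edges it can only lower the scores of the others. We place low scores at the front, so a cut can only move the cutting node backwards. We then collect the cost starting from the back.

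To break ties consistently, define
\[
\kappa_c(S)=\Bigl(w_c(S),\ \sum_{j\in S}2^j\Bigr)
\]
and compare these pairs lexicographically. Distinct sets have distinct pairs. The \emph{score} of node $i$ is
\begin{equation}
p_i(c)=\max\{\kappa_c(S): S\subseteq V\setminus\{i\}\}.
\label{eq:score}
\end{equation}
Write $j\prec_c i$ if $p_j(c)<p_i(c)$, or if $p_j(c)=p_i(c)$ and $j<i$. The \emph{cap} of node $i$ is $a_i=\min\{B_i,c_{(s,i)}\}$. Algorithm~\ref{alg:pom} gives the mechanism.

\begin{algorithm}[htb]
\caption{Pivot Order Mechanism (POM)}
\label{alg:pom}
\textbf{Input}: A profile $c$\\
\textbf{Output}: $g(c)$, $f(c)$, $x(c)$
\begin{algorithmic}[1]
\STATE Let $S^*$ be the subset of $V$ that maximizes $\kappa_c$;
\STATE Let $F$ be a minimum spanning tree on $S^*\cup\{s\}$;
\STATE Compute the scores~(\ref{eq:score}) and the order $\prec_c$;
\STATE Set $r=C_c(S^*)$ and $x=0$;
\FOR{each $i\in S^*$, from last to first in $\prec_c$}
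\STATE Set $x_i=\min\{a_i,r\}$ and then $r=r-x_i$;
\ENDFOR
\STATE \textbf{return} $S^*$, $F$, $x$
\end{algorithmic}
\end{algorithm}

\begin{example}
Let $B=(1,8,5)$, and let the edges $(s,1)$, $(s,2)$, $(1,2)$, $(1,3)$ cost $4$, $6$, $2$, $1$. The POM selects all three nodes, with cost $7$ and total savings $7$. The best savings without nodes $1$, $2$, $3$ are $2$, $1$, $3$ respectively, so $2\prec1\prec3$. The caps are $(1,6,5)$, and hence $x=(1,1,5)$. If node $2$ cuts $(1,2)$, its share rises to $5$. On the original profile the SCSM selects only node $2$, with total savings $2$.
\end{example}

\subsection{Properties of POM}
Put $\sigma_i=B_i-a_i=\max\{0,B_i-c_{(s,i)}\}$. These are the savings that node $i$ can obtain alone.

\begin{lemma}
\label{lem:pom}
At every profile:
\begin{enumerate}
\item[(a)] each node of $S^*$ precedes each node outside $S^*$;
\item[(b)] $\sigma_i=0$ for every $i\notin S^*$;
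\item[(c)] $C(S^*)\le a(S^*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $S^*$ is the unique maximizer of $\kappa$. So $p_i<\kappa(S^*)$ for $i\in S^*$, while $p_i=\kappa(S^*)$ for $i\notin S^*$. This proves (a).

Let $D=\{i:c_{(s,i)}\le B_i\}$. Adding a new node of $D$ to a set does not decrease $w$, and it increases the second coordinate of $\kappa$. Hence $D\subseteq S^*$. As $\sigma$ vanishes outside $D$, (b) follows.

Joining each node of $D$ directly to $s$ gives $W\ge\sigma(D)=\sigma(S^*)$. Therefore
\[
C(S^*)=B(S^*)-W\le B(S^*)-\sigma(S^*)=a(S^*).\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:pom1}
The pivot order mechanism satisfies efficiency, budget balance, budget feasibility, positiveness and the stand-alone bound.
\end{theorem}

\begin{proof}
Efficiency follows from the choice of $S^*$ and $F$. The remainder $r$ is never negative, so $0\le x_i\le a_i$. This gives positiveness, BF and the stand-alone bound. If $r$ were positive at the end, every selected node would have paid its cap and $C(S^*)>a(S^*)$, contrary to Lemma~\ref{lem:pom}(c). So BB holds.
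\end{proof}

\begin{theorem}
\label{thm:pom2}
The pivot order mechanism satisfies truthfulness and cost monotonicity. More generally, $u_i(c')\le u_i(c)$ whenever $c'\ge c$ and the two profiles differ only on edges adjacent to $i$.
\end{theorem}

\begin{proof}
We first express $u_i$ without reference to the selected set. Define
\begin{equation}
Z_i=W-\sum_{j\prec i}B_j-\sum_{j\succ i}\sigma_j,
\label{eq:Z}
\end{equation}
where $j$ ranges over $V$. We claim that, for every $i\in V$,
\begin{equation}
u_i=\max\bigl\{\sigma_i,\ \min\{B_i,Z_i\}\bigr\}.
\label{eq:u}
\end{equation}
\begin{itemize}
\item Suppose $i\in S^*$, and let $J=\{j\in S^*:j\succ i\}$. The algorithm gives
\[
x_i=\min\bigl\{a_i,\ \max\{0,C(S^*)-a(J)\}\bigr\}.
\]
By Lemma~\ref{lem:pom}(a),
\[
W=\sum_{j\prec i}B_j+B_i+B(J)-C(S^*).
\]
By Lemma~\ref{lem:pom}(b), $\sum_{j\succ i}\sigma_j=\sigma(J)$. Thus $Z_i=B_i-(C(S^*)-a(J))$, and~(\ref{eq:u}) follows from $u_i=B_i-x_i$.
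\item Suppose $i\notin S^*$. All of $S^*$ precedes $i$, so $Z_i\le W-B(S^*)\le0$. Also $\sigma_i=0$. Both sides of~(\ref{eq:u}) are zero.
\end{itemize}

Now let $c$ and $c'$ be as in the statement. For every $S$ we have $\kappa_{c'}(S)\le\kappa_c(S)$, with equality when $i\notin S$. Consequently $W(c')\le W(c)$, and
\[
p_i(c')=p_i(c),\qquad p_j(c')\le p_j(c)\quad\text{for all }j\ne i.
\]
It follows that $j\prec_c i$ implies $j\prec_{c'}i$.

For $j\ne i$, the edge $(s,j)$ is not adjacent to $i$, so $\sigma_j$ is unchanged. The amount subtracted for $j$ in~(\ref{eq:Z}) therefore either stays the same or rises from $\sigma_j$ to $B_j$. Hence $Z_i(c')\le Z_i(c)$. We also have $\sigma_i(c')\le\sigma_i(c)$. The right side of~(\ref{eq:u}) is non-decreasing in $Z_i$ and in $\sigma_i$, so $u_i(c')\le u_i(c)$.
\end{proof}

The POM maximizes $\kappa$ a total of $n+1$ times. For integer data this amounts to maximizing $2^{n+1}w(S)+\sum_{j\in S}2^j$, which is a rooted prize-collecting Steiner tree problem. The shares are uneven, since all selected nodes but at most one pay either zero or their cap, and they can jump when the order changes. Section~\ref{sec:limits} shows that NP-hardness and some discontinuity are unavoidable for efficient, budget balanced mechanisms.

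\section{Cost Sharing in Polynomial Time}
\label{sec:cfm}
We now give up efficiency in exchange for speed and group truthfulness. The idea is to run Kruskal's algorithm in continuous time. Each component pays until it reaches the source, and a member whose budget is spent is supported by the other members.

For $U\subseteq V$ and $t\ge0$, consider the graph on $U\cup\{s\}$ formed by the edges of cost at most $t$. Its components that do not contain $s$ are the \emph{$t$-clusters} of $U$.

The \emph{payment process on $U$} starts with $y_i(0)=0$ for all $i\in U$. Node $i$ is \emph{active} at time $t$ if $y_i(t)<B_i$. Every $t$-cluster pays at total rate $1$, split equally among its active members, and all other nodes pay at rate $0$. The process stops at the first time $T$ at which one of the following holds.
\begin{itemize}
\item There is no $T$-cluster. Then the process \emph{succeeds}.
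\item Some $T$-cluster $K$ has no active member. Then the process is \emph{blocked at $K$}. If there are several such clusters, we take the one containing the smallest node.
\end{itemize}
The total rate is at least $1$ before time $T$, so $T\le B(U)$. Rates change only when components merge or a budget is spent, which happens at most $2n$ times. In particular each $y_i$ is continuous and piecewise linear.

\begin{algorithm}[htb]
\caption{Capped Folk Mechanism (CFM)}
\label{alg:cfm}
\textbf{Input}: A profile $c$\\
\textbf{Output}: $g(c)$, $f(c)$, $x(c)$
\begin{algorithmic}[1]
\STATE Set $U=V$;
\WHILE{the payment process on $U$, started from time $0$, is blocked at a cluster $K$}
\STATE Set $U=U\setminus K$;
\ENDWHILE
\STATE For $i\in U$, let $x_i$ be its payment in the successful run;
\STATE For $i\notin U$, set $x_i=0$;
\STATE Let $F$ be a minimum spanning tree on $U\cup\{s\}$;
\STATE \textbf{return} $U$, $F$, $x$
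\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:cfm} gives the mechanism. We denote its selected set by $R(c)$.

\begin{example}
Take the path $s,1,2,3$ with edge costs $8,2,4$ and budgets $B=(7,4,3)$. The first run is blocked at $\{3\}$ at time $3$. In the second run, nodes $1$ and $2$ each pay at rate $1$ until time $2$ and at rate $1/2$ until time $6$. The budget of node $2$ is then spent, and node $1$ pays alone until time $8$. Thus $x=(6,4,0)$. The SCSM selects nobody here, because $B_1<8$.
\end{example}

\subsection{Properties of CFM}
For disjoint $K,A\subseteq V$, let $C(K\mid A)$ be the least cost of a set of edges within $K\cup A\cup\{s\}$ that connects every node of $K$ to $A\cup\{s\}$, or $\infty$ if there is none. This quantity is non-decreasing in $c$ and non-increasing in $A$. Moreover $C(K\mid\emptyset)=C(K)$ and
\begin{equation}
C(K\cup A)\le C(A)+C(K\mid A).
\label{eq:sub}
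\end{equation}
Let $N_t(K\mid A)$ be the number of $t$-clusters of $K\cup A$ that lie inside $K$. Then
\begin{equation}
C(K\mid A)=\int_0^\infty N_t(K\mid A)\,dt.
\label{eq:kruskal}
\end{equation}
To see this, contract $A\cup\{s\}$ to one node. The left side becomes the cost of a minimum spanning tree, and by Kruskal's algorithm exactly $N_t(K\mid A)$ of its edges cost more than $t$. If the contracted graph is disconnected, both sides are infinite.

Call $S\subseteq V$ \emph{self-supporting} if $B(K)\ge C(K\mid S\setminus K)$ for all $K\subseteq S$. In words, every subgroup can afford to attach itself to the rest.

\begin{lemma}
\label{lem:process}
Consider the payment process on $U$.
\begin{enumerate}
\item[(a)] If it succeeds with final payments $x$, then $x(U)=C(U)$ and $x(K)\ge C(K\mid U\setminus K)$ for all $K\subseteq U$. In particular, $U$ is self-supporting.
\item[(b)] If it is blocked at $K$, then $B(L)<C(L\mid U\setminus K)$ for every non-empty $L\subseteq K$.
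\end{enumerate}
\end{lemma}

\begin{proof}
(a) At time $t$, the members of $K$ pay at total rate at least $N_t(K\mid U\setminus K)$, with equality if $K=U$. No cluster exists after the process stops. Integrating and using~(\ref{eq:kruskal}) gives the first two claims. The last follows from $x_i\le B_i$.

(b) Let $T$ be the stopping time and write $N_t=N_t(L\mid U\setminus K)$. Every edge from $K$ to $(U\setminus K)\cup\{s\}$ costs more than $T$. So there is a finite $T'>T$ such that all these edges cost at least $T'$. For $t<T'$, the number $N_t$ equals the number of components of $L$ under the edges of cost at most $t$, and it is at least $1$.

Each of these components lies in one $t$-cluster of $U$. Hence at most $N_t$ clusters of $U$ meet $L$, and for $t<T$ the members of $L$ pay at total rate at most $N_t$. They have spent their budgets by time $T$, so
\[
B(L)\le\int_0^TN_t\,dt<\int_0^{T'}N_t\,dt\le C(L\mid U\setminus K).\qedhere
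\]
\end{proof}

\begin{lemma}
\label{lem:largest}
The set $R(c)$ is self-supporting and contains every self-supporting set.
\end{lemma}

\begin{proof}
The first claim is Lemma~\ref{lem:process}(a). Let $S$ be self-supporting. Suppose that $S\subseteq U$ and that the process on $U$ is blocked at $K$. If $L=S\cap K$ were non-empty, then $S\setminus L\subseteq U\setminus K$ and Lemma~\ref{lem:process}(b) would give
\[
B(L)<C(L\mid U\setminus K)\le C(L\mid S\setminus L)\le B(L).
\]
So no node of $S$ is ever deleted.
\end{proof}

\begin{theorem}
\label{thm:cfm1}
The capped folk mechanism satisfies budget balance, budget feasibility and positiveness. Every $S\subseteq R(c)$ pays at most $C(S)$ in total, so the stand-alone bound holds. The mechanism uses $O(n^3)$ arithmetic operations and runs in polynomial time on rational data.
\end{theorem}

\begin{proof}
Payments stay in $[0,B_i]$, and BB is part of Lemma~\ref{lem:process}(a). For $S\subseteq R=R(c)$, that lemma and~(\ref{eq:sub}) give
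\[
x(S)=C(R)-x(R\setminus S)\le C(R)-C(R\setminus S\mid S)\le C(S).
\]

There are at most $n+1$ runs. In each run, a minimum spanning forest is found in $O(n^2)$ operations and determines all merges. Each of the at most $2n$ events is then found and processed in $O(n)$ operations.

For the bit size, note that the event following time $t$ occurs either at an edge cost or at a time $t+k(B_i-y_i(t))$ with an integer $k\le n$. Each non-zero rate is the reciprocal of an integer at most $n$. So each event multiplies a common denominator of the data, the time and the payments by at most $n!$. Times and payments are at most $B(V)$, and hence all numbers have polynomial length.
\end{proof}

\begin{theorem}
\label{thm:cfm2}
The capped folk mechanism has a monotone selection and satisfies solidarity. Hence it satisfies truthfulness, cost monotonicity and group truthfulness.
\end{theorem}

\begin{proof}
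Let $c\le c'$, $R=R(c)$ and $R'=R(c')$. The set $R'$ is self-supporting at $c'$, and thus also at $c$. By Lemma~\ref{lem:largest}, $R'\subseteq R$.

Let $y$ and $y'$ be the successful runs at $c$ and $c'$, extended as constants after they stop. We claim that $y_i(t)\le y_i'(t)$ for all $i\in R'$ and $t\ge0$. Otherwise, by continuity, there is a largest $\tau$ such that all these inequalities hold on $[0,\tau]$. An inequality that is strict at $\tau$ persists for a short time. So does the inequality of a node whose rate in $y$ is zero at $\tau$.

Consider any other $i\in R'$. Then $y_i'(\tau)=y_i(\tau)<B_i$, and $i$ lies in a $\tau$-cluster $K$ of $R$ at $c$. Since $R'\subseteq R$ and $c'\ge c$, the component $K'$ of $i$ in the run $y'$ is contained in $K$. So $K'$ is a cluster, and $i$ is active in it. Every $j\in K'$ that is active in $y'$ has $y_j(\tau)\le y_j'(\tau)<B_j$, so it is also active in $y$. Therefore the rate of $i$ in $y'$ is at least its rate in $y$.

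All rates are constant on some interval $[\tau,\tau+\delta)$. Thus all the inequalities hold slightly beyond $\tau$, a contradiction.

The claim gives $u_i(c')\le u_i(c)$ for $i\in R'$. For $i\notin R'$, we have $u_i(c')=0\le u_i(c)$ by BF.
\end{proof}

\subsection{The Nodes Selected by CFM}
We first compare the three mechanisms.

\begin{theorem}
\label{thm:chain}
At any profile, let $S_0$, $R$ and $S^*$ be the sets selected by the SCSM, the CFM and the POM. Then $S_0\subseteq R\subseteq S^*$ and $w(S_0)\le w(R)\le w(S^*)$.
\end{theorem}

\begin{proof}
Each $j\in S_0$ is admitted through an edge of cost at most $B_j$ that leads to $s$ or to an earlier node. For $K\subseteq S_0$, the admitting edges of the members of $K$ connect them to $(S_0\setminus K)\cup\{s\}$. So $S_0$ is self-supporting, and $S_0\subseteq R$ by Lemma~\ref{lem:largest}.

For any $S\subseteq V$, put $K=R\setminus S$. Then $C(K\mid S)\le C(K\mid R\setminus K)\le B(K)$, and~(\ref{eq:sub}) gives $w(S\cup R)\ge w(S)$. Taking $S=S_0$ yields $w(R)\ge w(S_0)$. Taking $S=S^*$ yields $R\subseteq S^*$, since otherwise $\kappa(S^*\cup R)>\kappa(S^*)$. Finally, $w(R)\le W=w(S^*)$.
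\end{proof}

Zhang \textit{et al.}~\cite{zhang23} ask for a characterization of the truthful mechanisms. We do not give one, but we determine exactly which nodes can be served within a natural class. The CFM belongs to this class by Theorems~\ref{thm:cfm1} and~\ref{thm:cfm2}.

\begin{theorem}
\label{thm:max}
Let $(g,f,x)$ satisfy budget feasibility, budget balance and the stand-alone bound, and have a monotone selection. Then $g(c)\subseteq R(c)$ for every profile $c$.
\end{theorem}

\begin{proof}
Let $V=U_0\supset\dots\supset U_m=R(c)$ be the successive sets of Algorithm~\ref{alg:cfm}, and put $K_k=U_{k-1}\setminus U_k$. Obtain $c^k$ from $c$ by setting the cost of $(s,j)$ to zero for all $j\in U_k$. Then $c^0\le\dots\le c^m\le c$. We prove $g(c^k)\subseteq U_k$ by induction. The case $k=0$ is trivial.

For $k\ge1$, monotonicity gives $g(c^k)\subseteq g(c^{k-1})\subseteq U_{k-1}$. Let $L=g(c^k)\cap K_k$. At $c^k$, each node of $U_k$ pays at most zero by the stand-alone bound. By BB and BF, the edges of $f(c^k)$ therefore cost at most $B(L)$ in total.

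The edges of $f(c^k)$ with an end in $L$ connect $L$ to $U_k\cup\{s\}$, and they have the same costs at $c$ as at $c^k$. Hence $C_c(L\mid U_k)\le B(L)$. Lemma~\ref{lem:process}(b) forces $L=\emptyset$, which completes the induction. We conclude that $g(c)\subseteq g(c^m)\subseteq R(c)$.
\end{proof}

Call a profile \emph{metric} if its costs are finite and obey the triangle inequality.

\begin{theorem}
\label{thm:metric}
On metric profiles, the ratio of the social cost to the minimum social cost is:
\begin{enumerate}
\item[(a)] always at most $2\ln(n+1)$ for the CFM;
\item[(b)] at least $\frac14\log_2(n+1)$ in the worst case for every mechanism as in Theorem~\ref{thm:max}, when $n+1$ is a power of two;
\item[(c)] at least $n/2$ in the worst case for the SCSM.
\end{enumerate}
The worst case is taken over budgets and metric profiles.
\end{theorem}

\begin{proof}
(a) Keep the notation $U_k,K_k$ of the previous proof. The set $S^*$ minimizes the social cost and contains $R=R(c)$. List its nodes in the order
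\[
R,\quad S^*\cap K_m,\quad\dots,\quad S^*\cap K_1,
\]
arbitrarily within each group. Let $\ell_i$ be the least cost of an edge from $i$ to $s$ or to an earlier node. Then $C(R)\le\ell(R)$. All groups before $S^*\cap K_k$ lie in $U_k$, so Lemma~\ref{lem:process}(b) gives
\[
B(S^*\cap K_k)\le C(S^*\cap K_k\mid U_k)\le\ell(S^*\cap K_k).
\]
Thus the social cost of the CFM is at most $\ell(S^*)+B(V\setminus S^*)$.

We bound $\ell(S^*)$ by the standard argument for greedy Steiner trees. Let $\lambda_q$ be the $q$-th largest of the values $\ell_i$. The $q$ nodes with the largest values, together with $s$, are pairwise at distance at least $\lambda_q$. Doubling a minimum spanning tree on $S^*\cup\{s\}$ and taking shortcuts gives a closed tour of these $q+1$ points of cost at most $2C(S^*)$. Hence $\lambda_q\le2C(S^*)/(q+1)$. Summing over $q$ gives $\ell(S^*)\le2\ln(n+1)\,C(S^*)$. Since $2\ln(n+1)\ge1$, part (a) follows.

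(b) Let $n=2^d-1$. Place $s$ at $0$ and node $i$ at $i$ on the real line, with distances as costs. Let $2^{\nu(i)}$ be the largest power of two dividing $i$, and set $B_i=2^{\nu(i)-1}$.

In a non-empty set $S$, choose $i$ with the least $\nu(i)$. Every other point of $S\cup\{s\}$ is a multiple of $2^{\nu(i)}$, so its distance from $i$ is at least $2^{\nu(i)}>B_i$. Thus $S$ is not self-supporting, and $R=\emptyset$. By Theorem~\ref{thm:max}, the mechanism selects nobody. Its social cost is
\[
B(V)=\sum_{\nu=0}^{d-1}2^{d-1-\nu}\,2^{\nu-1}=\frac{d(n+1)}4,
\]
while connecting everybody costs $n$.

(c) Let all nodes be at distance $0$ from each other and at distance $1$ from $s$, with budgets $1/2$. The SCSM selects nobody and has social cost $n/2$, while connecting everybody costs $1$.
\end{proof}

\section{Limits of Efficient Cost Sharing}
\label{sec:limits}
We now show that three drawbacks of the POM cannot be removed. The first is its running time. Feigenbaum, Papadimitriou and Shenker~\cite{fps} showed that the welfare of a multicast network is hard to approximate. We include a short proof for our setting, where budgets are strictly positive.

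\begin{proposition}
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time mechanism has positive total savings on every instance with $W>0$.
\end{proposition}

\begin{proof}
Take a Steiner tree instance with $n$ nodes, non-negative integer costs, $k\ge1$ terminals and an integer bound $M\ge0$. Give each terminal the budget $M+1$ and each other node the budget $1/(4n)$. Join a new source to one terminal at cost $k(M+1)-M-\frac12$.

A non-empty set that misses a terminal has $w\le-\frac14$. A set that contains all terminals, and whose minimum spanning tree in the original graph costs $\gamma$, has $w\in[M-\gamma+\frac12,\,M-\gamma+\frac34]$. So $W>0$ exactly when there is a Steiner tree of cost at most $M$.
\end{proof}

The second drawback is discontinuity. The next proposition also rules out taking the nodes' savings to be the Shapley value of a game that depends continuously on the costs.

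\begin{proposition}
There are a graph with $n=6$ and budgets for which no efficient, budget balanced mechanism makes all $u_i$ continuous in the costs of the edges.
\end{proposition}

\begin{proof}
Take three terminals with budget $8$. For each pair of terminals, add a relay with budget $1$, adjacent to both terminals and to $s$. Let all edges cost $5$. A set of finite cost with $k$ terminals and $l$ relays has $w=3k-4l$. So the three sets formed by a relay and its two terminals have $w=2$, and all other sets have $w\le1$.

Each of the three sets becomes the unique optimum when the source edge of its relay is made slightly cheaper. Every node lies outside one of them, and so has zero savings at profiles arbitrarily close to the given one. Continuity would give $u_i=0$ for all $i$. But efficiency and BB give $\sum_iu_i=2$.
\end{proof}

The third drawback is that the POM is not group truthful.

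\begin{theorem}
\label{thm:group}
Let $n\ge4$ and $1/(n-2)<\rho\le1$. There are budgets for which no mechanism satisfying group truthfulness, budget feasibility, budget balance and positiveness has total savings at least $\rho W(c)$ at every profile $c$.
\end{theorem}

\begin{proof}
Let $k=n-2$, and choose $\varepsilon>0$ and $\alpha$ with $1/k+\varepsilon<\alpha<\rho$. The nodes are terminals $1,\dots,k$ with budget $3k+3$, and two relays $z,h$ with budget $\varepsilon$. We use the following profiles, where $i$ is a terminal.
\begin{itemize}
\item In $c^0$, the edge $(s,z)$ costs $3k-1+\varepsilon$, and $z$ is joined to each terminal at cost $3k$. There are no other edges.
\item The profile $c^i$ adds the edges $(s,h)$ and $(h,i)$, each of cost $r=(3k+3+\varepsilon-\alpha)/2>4$.
\item The profile $d^i$ arises from $c^i$ by cutting $(z,i)$.
\end{itemize}

First we find the sets with $w>0$. In $c^0$, the set formed by $z$ and $j$ terminals has $w=1-3(k-j)$. So only $A=\{z,1,\dots,k\}$ has $w>0$, and $w(A)=1$.

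In $c^i$, consider a tree containing $s$ and $h$. If $h$ is a leaf, the savings of the tree are at most $1+\varepsilon-r<0$. Otherwise the tree contains the path $s,h,i$, whose savings are $\alpha$. Any larger tree attaches $z$ at cost at least $3k-1+\varepsilon$, and gains $3$ from each of at most $k-1$ further terminals. Its savings are at most $\alpha-2<0$. Hence in $c^i$ only $A$ and $\{h,i\}$ have $w>0$, with values $1$ and $\alpha$. In $d^i$, only $\{h,i\}$ does.

Suppose that a mechanism has all the stated properties. As $0<\alpha<\rho$, it selects $A$ at $c^0$ and $c^i$, and it selects $\{h,i\}$ at $d^i$. Together with $s$, each of these sets induces a tree. So the total savings are exactly $1$, $1$ and $\alpha$ respectively.

At $d^i$, positiveness gives $u_h\le\varepsilon$, so $u_i(d^i)\ge\alpha-\varepsilon$ by BB. Node $i$ alone can turn $c^i$ into $d^i$. Therefore $u_i(c^i)\ge\alpha-\varepsilon$.

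Node $h$ alone can turn $c^i$ into $c^0$, and its savings are zero at both profiles. If some node $j$ had $u_j(c^0)>u_j(c^i)$, the group $\{h,j\}$ would violate group truthfulness. Thus $u(c^0)\le u(c^i)$. Both vectors sum to $1$, so they are equal.

It follows that $u_i(c^0)\ge\alpha-\varepsilon$ for every terminal $i$. Since $u_z(c^0)\ge0$ by BF, we get $1\ge k(\alpha-\varepsilon)>1$, a contradiction.
\end{proof}

\section{Conclusions}
When budgets are public, the power of nodes to cut edges need not cost any savings. The pivot order mechanism builds an optimal network and finances it exactly, with non-negative shares that respect all budgets and reward no unilateral cut. The capped folk mechanism trades efficiency for polynomial time and group truthfulness, and it still serves every node that the SCSM serves. A full characterization of the truthful mechanisms remains open. We also do not know whether a polynomial-time mechanism with the five properties of~\cite{zhang23} can approximate the social cost within a constant factor.

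\end{document}
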